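# LIMITS OF PARAMETRIC INFERENCE FOR ERGODIC MCKEAN-VLASOV EQUATIONS WITH UNKNOWN INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One stationary path of a scalar McKean-Vlasov equation with diffusion coefficient $\sigma$ is observed on $[0,T]$. The potential is uniformly convex and affine in a parameter $\alpha$. The interaction potential is even, convex and unknown. Both have bounded second derivatives. We ask whether the rate $\sqrt T$, known for parametric interactions, is still available for $\alpha$. For even potentials it never is. It is attained if the known part of the potential is not even and the unknown part is a combination of even functions with linearly independent, square integrable second derivatives. For the force $\kappa x+\alpha\tanh x$, $0<\alpha_-\le\alpha\le\alpha_+$, and interaction forces in a small $C^k$ neighbourhood of a linear one, the minimax risk has exact order $(\log T)^{-(k+2-2\alpha_+/\sigma^2)}$ when $2\alpha_+/\sigma^2<k+2$. When $2\alpha_+/\sigma^2>k+2$, the parameter is not identifiable. We also give the exact order when a known constant force is added.

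**MSC2020 subject classifications:** 60J60, 62C20, 62G20, 62M05

**Keywords and phrases:** McKean-Vlasov stochastic differential equations, Semiparametric inference, Minimax lower bounds, Identifiability, Invariant distribution

## 1. INTRODUCTION

A McKean-Vlasov equation describes a typical particle of a large system, driven by an external force and by the average force of the other particles. In dimension one it reads

$$dX_t=-b(\alpha,X_t)\,dt-\int\Phi(X_t-y)\,\mu_t(dy)\,dt+\sigma\,dB_t,\qquad \mu_t=\mathcal L(X_t),\tag{1}$$

where $B$ is a Brownian motion and $\Phi$ is odd. Genon-Catalot and Larédo [6] study (1) in stationary regime when both forces belong to parametric families. Under convexity and identifiability conditions, they estimate all parameters from one path with rate $\sqrt T$ (see also [9]). One would like to keep this rate for $\alpha$ without a model for $\Phi$. We study how far this is possible.

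Earlier work with a nonparametric interaction mainly concerns $\Phi$ itself. From a snapshot of the particle system near equilibrium, Belomestny, Pilipauskaitė and Podolskij [3] and Amorino et al. [1] estimate an integrable interaction force, or an integrable component of it. They also estimate finitely many coefficients of the drift, which they separate from the integrable part by looking at large $|x|$. Their lower bounds treat these coefficients as known. For a single path, Pavliotis and Zanoni [10] estimate $\Phi$ when $b$ is known. They note ([10], Proposition 3.4) that $b$ and $\Phi$ cannot both be left free, because $(b-\varphi\star\rho,\Phi+\varphi)$ has the same invariant density $\rho$ as $(b,\Phi)$.

This substitution is our starting point. The question is how accurately it can be carried out inside a prescribed family $b(\alpha,\cdot)$, with $\varphi$ odd and of controlled size. We bound derivatives of $\Phi$ and assume no decay at infinity. To our knowledge, no minimax lower bound showing the cost of an unknown interaction for $\alpha$ was available.

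We work with convex potentials having bounded second derivatives, and with $b$ affine in $\alpha$. The answer depends first on symmetry. Suppose that the known part of $b$ is not odd, and that its unknown part is a combination of odd functions with linearly independent derivatives in $\mathbb L^2$. Then any finite number of parameters can be estimated with rate $\sqrt T$ (Theorem 1). If $b$ is odd, this rate is always impossible (Theorem 2). For an odd force $\kappa x+\alpha g(x)$, the parameter is identifiable if and only if $g'$ has no bounded holomorphic extension to a strip (Theorem 3).

Our main result, Theorem 4, concerns the model

$$b(\alpha,x)=\kappa x+\alpha\tanh x-c,\qquad \alpha\in[\alpha_-,\alpha_+]\subset(0,\infty),\tag{2}$$

where $\kappa>0$ and $c\in[-1,1]$ are known. Let $\Phi$ range over a sufficiently small $C^k$ neighbourhood of a linear force, and let $2\alpha_+/\sigma^2\ne k+2$. Then, uniformly in $c$, the minimax risk has exact order

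$$\min\Big\{(\log T)^{-(k+2-2\alpha_+/\sigma^2)_+},\ \frac1{|c|\sqrt T}\Big\}.\tag{3}$$

So a smooth, strictly convex model with one parameter can have a logarithmic rate whose exponent depends on the parameter and on the noise. The reason lies at the complex point $i\pi/2$. There $b$ has a pole, and $\rho$ has a singularity of order $2\alpha/\sigma^2$. The stronger this singularity is, the better a convolution $\varphi\star\rho$ imitates the pole. A logarithmic rate for a scalar parameter also occurs in deconvolution with unknown noise level [4]. Here the convolution kernel is itself produced by the equation.

Section 2 gives the assumptions and basic estimates. Section 3 states the theorems and Section 4 gives examples. Section 5 contains the lemmas behind Theorem 4, and Section 6 some remarks. Section 7 recalls the classical results that we use. The proofs are in Sections 8, 9 and 10.

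## 2. ASSUMPTIONS AND PRELIMINARIES

We take $\sigma^2=2$. The general case follows by a time change, which multiplies $b$ and $\Phi$ by $2/\sigma^2$. We write $f^*(\xi)=\int e^{i\xi x}f(x)dx$, and $f_e,f_o$ for the even and odd parts of $f$. We always assume:

- **[H1]** $b(\alpha,x)=g_0(x)+\sum_{j=1}^d\alpha_jg_j(x)$, where $\alpha$ belongs to a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The $g_j$ are known $C^1$ functions with bounded derivatives, and $\partial_xb\ge K>0$ on $\Theta\times\mathbb R$.
- **[H2]** $\Phi$ is odd and $C^1$, and $\Phi'$ is nonnegative and bounded.

Let $\mathcal F(M)$ be the set of such $\Phi$ with $\Phi'\le M$. For an integer $k\ge1$ and $0<L\le\beta$, put $\|\varphi\|_{(k)}=\max_{1\le j\le k}\|\varphi^{(j)}\|_\infty$ and

$$\mathcal F_k(\beta,L)=\{x\mapsto\beta x+\varphi(x):\ \varphi\text{ odd and }C^k,\ \|\varphi\|_{(k)}\le L\}\subset\mathcal F(2\beta).$$

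Set $V(\alpha,x)=\int_0^xb(\alpha,y)dy$ and $W(x)=\int_0^x\Phi(y)dy$. By (R1) of Section 7, the invariant density $\rho$ is characterized by

$$\rho=e^{-U},\qquad U=V(\alpha,\cdot)+W\star\rho+\text{constant}.\tag{4}$$

The stationary solution of (1) satisfies $dX_t=-U'(X_t)dt+\sqrt2\,dB_t$ with $X_0\sim\rho$. Its law on $[0,T]$, $T\ge1$, is denoted by $\mathbb P_{\alpha,\Phi}$. The minimax risk over a class $\mathcal F$ is

$$R_T(\mathcal F)=\inf_{\hat\alpha}\ \sup_{\alpha\in\Theta,\ \Phi\in\mathcal F}\mathbb E_{\alpha,\Phi}|\hat\alpha-\alpha|.$$

The constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on the model and on the class. They never depend on $T$ or on the pair $(\alpha,\Phi)$. In this section they depend only on $K$ and on upper bounds for $|b(\alpha,0)|$, $\partial_xb$ and $\Phi'$.

**Proposition 1.** *We have $\int b(\alpha,x)\rho(x)dx=0$, $|U'(x)|\le C(1+|x|)$ and*

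$$C^{-1}e^{-Cx^2}\le\rho(x)\le Ce^{-x^2/C},\qquad \rho(x+t)\le\rho(x)e^{C|t|(1+|x|)}.\tag{5}$$

Let $\hat\rho_T$ be the local time estimator (see [7]). It is the continuous, compactly supported density of the measure $T^{-1}\int_0^T\delta_{X_t}dt$. Set $\hat U_T=-\log(\hat\rho_T+1/T)$.

**Proposition 2.** *For $f\in\mathbb L^2(\rho)$, $x\in\mathbb R$ and $m=1,2$,*

$$\operatorname{Var}\Big(\frac1T\int_0^Tf(X_t)dt\Big)\lesssim\frac1T\Big(\int|f|\sqrt\rho\Big)^2,\tag{6}$$

$$\mathbb E(\hat\rho_T(x)-\rho(x))^2\lesssim\frac{\rho(x)}T,\qquad \mathbb E|\hat U_T(x)-U(x)|^m\lesssim\frac1{\sqrt{T\rho(x)}}.\tag{7}$$

The next result compares two models while using the invariant density of only one of them. We write $\mathcal W_2$ for the Wasserstein distance and $\mathrm{KL}$ for the Kullback-Leibler divergence.

**Proposition 3.** *For $i=0,1$, let $b_i$ be $C^1$ with $b_i'$ bounded and $b_i'\ge K$, and let $\Phi_i\in\mathcal F(M)$. Let $\rho_i$ and $\mathbb P_i$ be the corresponding invariant density and path law. Put $D=b_1-b_0+(\Phi_1-\Phi_0)\star\rho_0$. Then*

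$$\mathcal W_2(\rho_0,\rho_1)\le K^{-1}\|D\|_{\mathbb L^2(\rho_0)},\qquad \mathrm{KL}(\mathbb P_0,\mathbb P_1)\lesssim T\|D\|^2_{\mathbb L^2(\rho_0)}.$$

The squared norm of $D$ is the limiting contrast $\tilde K$ of [6]. All our lower bounds use the following consequence.

**Corollary 1.** *Let $\rho$ be the invariant density for $\alpha\in\Theta$ and $\Phi(x)=\beta x$. Let $\varphi$ be odd and $C^k$, and let $\delta>0$ satisfy*

$$\alpha-(\delta,0,\dots,0)\in\Theta,\qquad\delta\|\varphi\|_{(k)}\le L,\qquad\delta\sqrt T\,\|g_1-\varphi\star\rho\|_{\mathbb L^2(\rho)}\le1.$$

*Then $R_T(\mathcal F_k(\beta,L))\ge\delta/C$, where $C$ does not depend on $\varphi$ or $\delta$.*

## 3. ESTIMATION RESULTS

We distinguish two situations.

- **[S1]** The functions $g_1,\dots,g_d$ are odd and $g_0$ is not. The derivatives $g_1',\dots,g_d'$ are linearly independent elements of $\mathbb L^2(\mathbb R)$.
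- **[S2]** All the functions $g_0,\dots,g_d$ are odd.

### 3.1. Potentials that are not even

If $Y,Y'$ are independent with density $\rho$, then $Y-Y'$ is symmetric. Since $W$ is even, $\mathbb EW(Y-Y'-t)=\mathbb EW(Y-Y'+t)$. By (4), this means that

$$\Delta(a,t):=\int\big(U(x)-V(a,x)\big)\big(\rho(x+t)-\rho(x-t)\big)dx\tag{8}$$

vanishes at the true value $a=\alpha$, for every $t$. These equations do not involve $\Phi$. Define $\hat\Delta_T$ by replacing $U,\rho$ with $\hat U_T,\hat\rho_T$ in (8). Let $\hat\alpha_T$ be a measurable minimizer over $\Theta$ of

$$a\mapsto\int_{\mathbb R}|\hat\Delta_T(a,t)|\,e^{-t^4}dt.$$

**Theorem 1.** *Assume [H1] and [S1]. For every $M>0$,*

$$\sup_{\alpha\in\Theta,\ \Phi\in\mathcal F(M)}\mathbb E_{\alpha,\Phi}|\hat\alpha_T-\alpha|\asymp R_T(\mathcal F(M))\asymp T^{-1/2}.$$

### 3.2. Even potentials

Under [S2], $\Delta$ vanishes identically. The next theorem shows that no other method recovers the parametric rate, even if the interaction is known to be very smooth and almost linear.

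**Theorem 2.** *Assume [H1] and [S2]. Let $k\ge1$ and $0<L\le\beta$ be arbitrary.*

1. *As $T\to\infty$, $\sqrt T\,R_T(\mathcal F_k(\beta,L))\to\infty$.*
2. *Suppose moreover that $d=1$, $\Theta\subset(0,\infty)$, $g_0(x)=\kappa x$ with $\kappa>0$, and that $g_1'$ is a $C^\infty$ positive definite function. Then $T^\varepsilon R_T(\mathcal F_k(\beta,L))\to\infty$ for every $\varepsilon>0$.*

Let $\mathcal A$ be the set of $C^1$ functions whose derivative extends to a bounded holomorphic function on some strip $|\operatorname{Im}z|<r$.

**Theorem 3.** *Assume [H1] and [S2].*

1. *Let $g_0,\dots,g_d\in\mathcal A$. For each $k$ there is $L_k$ with the following property. For every $\beta\ge L_k$, there are $C^\infty$ functions $\Phi_\alpha\in\mathcal F_k(\beta,L_k)$, $\alpha\in\Theta$, such that $\mathbb P_{\alpha,\Phi_\alpha}$ does not depend on $\alpha$.*
2. *Let $d=1$, $g_0\in\mathcal A$ and $g_1\notin\mathcal A$. If $\Phi,\tilde\Phi$ satisfy [H2] and $\mathbb P_{\alpha,\Phi}=\mathbb P_{\tilde\alpha,\tilde\Phi}$, then $\alpha=\tilde\alpha$.*

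### 3.3. Exact minimax rates

Consider model (2), with $\Theta=[\alpha_-,\alpha_+]$ and $0<\alpha_-<\alpha_+$. We use two estimators.

The first one, $\bar\alpha_T$, minimizes $a\mapsto|\int_0^Tb(a,X_t)dt|$ over $\Theta$.

The second one estimates the residue of $U'$ at $i\pi/2$. Fix a $C^\infty$ probability density $\chi$ supported in $[1,2]$. Put $\tau=\kappa+\alpha_++2\beta$, $\omega=(\log T)/(4\pi)$ and

$$f_\omega(z)=e^{-\tau(z-i\pi/2)^2}\,\chi^*\big(\omega(z-i\pi/2)\big),\qquad\ell_\omega(F)=\int_{\mathbb R}F(x)f_\omega^{(k+2)}(x)dx.\tag{9}$$

Let $\check\alpha_T$ be the point of $\Theta$ nearest to the complex number $\ell_\omega(\hat U_T)/\ell_\omega(\log\cosh)$.

**Theorem 4.** *Consider model (2), and let $k\ge1$, $\beta>0$. The following bounds hold for $T\ge T_0$. Neither $T_0$ nor the constants depend on $c\in[-1,1]$.*

1. *If $\alpha_+<k+2$, there is $L_0=L_0(k,\kappa,\beta,\Theta)\in(0,\beta]$ such that, for $0<L\le L_0$,*
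$$R_T(\mathcal F_k(\beta,L))\asymp\min\Big\{(\log T)^{-(k+2-\alpha_+)},\ \frac1{|c|\sqrt T}\Big\}.$$
*Moreover, for all $\alpha\in\Theta$ and $\Phi\in\mathcal F_k(\beta,L)$,*
$$\mathbb E_{\alpha,\Phi}|\check\alpha_T-\alpha|\lesssim(\log T)^{-(k+2-\alpha)}.\tag{10}$$
2. *If $\alpha_+>k+2$, then for every $0<L\le\beta$,*
$$R_T(\mathcal F_k(\beta,L))\asymp\min\Big\{1,\ \frac1{|c|\sqrt T}\Big\}.$$
*If in addition $c=0$, two elements of $\Theta\times\mathcal F_k(\beta,L)$ with different values of $\alpha$ give the same law.*

The restriction $L\le L_0$ cannot be removed. Indeed $\tanh\in\mathcal A$, so Theorem 3 shows that, for $c=0$ and large $\beta$ and $L$, no estimator is consistent over the class.

## 4. EXAMPLES

**Example 1.** Take $b(\alpha,x)=x+\alpha\tanh x$. If $\Phi(x)=\beta x$ with $\beta$ unknown, the method of [6] gives rate $\sqrt T$. Suppose instead that $\beta$ is known, but that we only know $|\Phi'-\beta|\le L$ for a small $L$. For $\Theta=[1/2,1]$ the minimax risk has order $(\log T)^{-2}$. For $\Theta=[1,2]$ it has order $(\log T)^{-1}$. For $\Theta=[3,4]$ the parameter is not identifiable, however small $L$ is.

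**Example 2.** Take $b(\alpha,x)=\kappa x+\alpha g(x)$ with $\alpha>0$, and $\kappa$ large enough for [H1]. For $g(x)=\arctan x$, $x/\sqrt{1+x^2}$ or $\sin x$, both Theorem 2(2) and Theorem 3(1) apply. Now let
$$g(x)=\sum_{n\ge1}n^{-1}e^{-\sqrt n}\sin nx.$$
Its derivative is smooth and positive definite. It is not analytic, since its Fourier coefficients do not decay exponentially. So $\alpha$ is identifiable against every interaction satisfying [H2], but the minimax risk decreases more slowly than any power of $T$.

**Example 3.** Take $b(\alpha,x)=x-c+\sum_{j=1}^d\alpha_j\tanh(jx)$ with $\alpha_j\ge0$. For every $c\ne0$, Theorem 1 gives rate $\sqrt T$ for the whole vector $\alpha$. For $c=0$, Theorem 3 gives a single process that is compatible with every $\alpha\in\Theta$.

## 5. MAIN LEMMAS

The three lemmas concern model (2), and their constants do not depend on $c\in[-1,1]$. For $\Phi(x)=\beta x+\varphi(x)$, set $\lambda=\kappa+\beta$, $w(x)=\int_0^x\varphi$ and $G=w\star\rho$. Then (4) becomes

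$$U(x)=\frac\lambda2x^2-\theta x+\alpha\log\cosh x+G(x)+\text{constant},\qquad\theta=c+\beta\int y\rho(y)dy.\tag{11}$$

Lemma 1 is the key to (10). It says that, near the line $\operatorname{Im}z=\pi/2$, the term $G$ is smoother than $\log\cosh$ by $k+2-\alpha$ derivatives.

**Lemma 1.** *Let $\alpha_+<k+2$. There are $L_0\in(0,\beta]$ and $C$, depending only on $k,\kappa,\beta,\Theta$, with the following property. Let $\Phi\in\mathcal F_k(\beta,L_0)$, and suppose that $\varphi$ is entire with $\varphi'$ bounded on every horizontal strip. Then $G$ is entire and*

$$|G^{(k+2)}(x+iy)|\le C(\pi/2-y)^{-\alpha},\qquad x\in\mathbb R,\quad0\le y<\pi/2.$$

**Lemma 2.** *Fix $\alpha\in\Theta$, and let $\rho_c$ be the invariant density for $\Phi(x)=\beta x$ and the constant $c$. Then*

$$\rho_0^*(\xi)\asymp(1+|\xi|)^{\alpha-1}e^{-\pi|\xi|/2},\qquad|\rho_c^*(\xi)-\rho_0^*(\xi)|\lesssim|c|\min(1,|\xi|)\,\rho_0^*(\xi).$$

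**Lemma 3.** *For all $\alpha\in\Theta$ and $\Phi\in\mathcal F(2\beta)$, we have $|\int\tanh(x)\rho(x)dx|\gtrsim|c|$.*

## 6. CONCLUDING REMARKS

For even potentials satisfying [H1], the parametric form of the interaction in [6] is essential to the rate $\sqrt T$. The interactions used in our lower bounds on the risk are infinitely differentiable and satisfy the convexity and growth conditions of [6]. The bounds apply to all estimators, including those that select an interaction model from the data.

Several questions remain. Theorem 4 does not cover the critical value $\alpha_+=k+2$, and we do not determine the largest admissible $L_0$. We do not know whether positive definiteness can be dropped from Theorem 2(2). Theorem 1 gives the optimal rate but not the optimal asymptotic variance. Forces of superlinear growth, which [6] allows, are not treated.

## 7. APPENDIX

We use the following classical facts.

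**(R1)** ([5], [8].) Let $V,W$ be $C^2$ with bounded second derivatives, with $V''\ge K>0$ and $W$ even and convex. Among probability densities with finite second moment, exactly one solves (4). It is invariant for (1), and it minimizes
$$\mathcal E(f)=\int f\log f+\int Vf+\frac12\iint W(x-y)f(x)f(y)\,dx\,dy.$$

**(R2)** ([2].) Let $\rho=e^{-U}$ be a density with $U''\ge K$. Then $\operatorname{Var}_\rho(u)\le K^{-1}\int u'^2\rho$. For a positive $C^1$ density $f$, we have $\mathrm{KL}(f,\rho)\le(2K)^{-1}\int((\log(f/\rho))')^2f$.

**(R3)** The generator $u''-U'u'$ is self-adjoint in $\mathbb L^2(\rho)$, with Dirichlet form $\int u'^2\rho$ (see [2]). By the spectral theorem, for $f\in\mathbb L^2(\rho)$,
$$\operatorname{Var}\Big(\frac1T\int_0^Tf(X_t)dt\Big)\le\frac2T\sup\Big\{\Big(\int fu\rho\Big)^2:\ \int u\rho=0,\ \int u'^2\rho\le1\Big\}.$$

**(R4)** ([11], Theorem 2.2.) For two laws $\mathbb P_0,\mathbb P_1$ with parameters $a_0,a_1$, every estimator satisfies
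$$\max_i\mathbb E_i|\hat\alpha-a_i|\ge\tfrac18|a_1-a_0|\,e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}.$$

**(R5)** For $\alpha>0$, with $\Gamma$ the Gamma function,
$$\int\frac{e^{i\xi x}}{\cosh^\alpha x}dx=\frac{2^{\alpha-1}}{\Gamma(\alpha)}\Big|\Gamma\Big(\frac{\alpha+i\xi}2\Big)\Big|^2,\qquad\tanh x=\int_0^\infty\frac{\sin\xi x}{\sinh(\pi\xi/2)}d\xi.$$

## 8. PROOFS OF SECTION 2

**Proof of Proposition 1.** By (4), $K\le U''\le C$. We have $\int U'\rho=0$, and $\int(\Phi\star\rho)\rho=0$ because $\Phi$ is odd. Hence $\int b\rho=0$.

Let $\bar x$ be the mean of $\rho$. The variance is at most $1/K$ by (R2), and $b$ and $U'$ are Lipschitz. So $|b(\alpha,\bar x)|+|U'(\bar x)|\le C$. Since $\partial_xb\ge K$, this gives $|\bar x|\le C$, and then $|U'(0)|\le C$. Therefore
$$Kx^2/2-C|x|\le U(x)-U(0)\le C(|x|+x^2),$$
and $\int\rho=1$ forces $|U(0)|\le C$. The last bound in (5) follows from $U(x+t)\ge U(x)+tU'(x)$. $\square$

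**Proof of Proposition 2.** Let $u$ be as in (R3), so that $\int u^2\rho\le1/K$. Let $x_0$ be the mode of $\rho$. We have $|x_0|\le C$, so $\rho\ge1/C$ on $[x_0,x_0+1]$. The Sobolev inequality on this interval gives $|u(x_0)|\le C$. For $x\ge x_0$ we have $(u^2\rho)'\le2|uu'|\rho$, and symmetrically for $x\le x_0$. Hence $u^2\rho\le C$ on $\mathbb R$, and (R3) gives (6).

Apply (6) to $f=(2h)^{-1}\mathbf 1_{[x-h,x+h]}$ and let $h\to0$. Fatou's lemma gives the first bound in (7).

For the second, put $n=T\rho(x)$ and $Z=\big|\log\frac{\hat\rho_T(x)+1/T}{\rho(x)+1/T}\big|$. Then
$$|\hat U_T(x)-U(x)|\le Z+\log(1+1/n).$$
For $v\ge0$ and $m=1,2$, we have $\log^m(1+v)\lesssim\min(v,\sqrt v)$. This handles the deterministic term. On the event $\{\hat\rho_T(x)\ge\rho(x)/2\}$, it gives $Z^m\lesssim|\hat\rho_T(x)-\rho(x)|/\rho(x)$, whose expectation is $\lesssim n^{-1/2}$. The complementary event has probability $\lesssim1/n$, and on it $Z^m\le\log^m(1+n)\lesssim\sqrt n$. $\square$

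**Proof of Proposition 3.** We use the usual synchronous coupling (see [8]). Let $X,Y$ be stationary solutions of the two equations, driven by the same Brownian motion. Put $Z=Y-X$, $e(t)=\mathbb EZ_t^2$ and $\|D\|=\|D\|_{\mathbb L^2(\rho_0)}$. Then
$$-\frac{dZ_t}{dt}=[b_1(Y_t)-b_1(X_t)]+[\Phi_1\star\rho_1(Y_t)-\Phi_1\star\rho_0(X_t)]+D(X_t).$$
Let $(\tilde X,\tilde Y,\tilde Z)$ be an independent copy. As $\Phi_1$ is odd and nondecreasing, the expectation of $Z_t$ times the second bracket equals
$$\tfrac12\,\mathbb E\big[(Z_t-\tilde Z_t)\big(\Phi_1(Y_t-\tilde Y_t)-\Phi_1(X_t-\tilde X_t)\big)\big]\ge0.$$
Thus $e'\le-2Ke+2\|D\|\sqrt e\le-Ke+\|D\|^2/K$. Since $\mathcal W_2^2(\rho_0,\rho_1)\le e(t)$ for all $t$, letting $t\to\infty$ proves the first bound.

Write $\rho_i=e^{-U_i}$. We have $U_1'-U_0'=D+\Phi_1\star(\rho_1-\rho_0)$, and the last term is bounded by $M\mathcal W_2(\rho_0,\rho_1)$. Girsanov's formula and (R2) give
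$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\mathrm{KL}(\rho_0,\rho_1)+\frac T4\int(U_1'-U_0')^2\rho_0\le\Big(\frac1{2K}+\frac T4\Big)\Big(1+\frac MK\Big)^2\|D\|^2.\qquad\square$$

**Proof of Corollary 1.** Compare the pairs $(\alpha,\beta x)$ and $(\alpha-(\delta,0,\dots,0),\beta x+\delta\varphi)$. Both belong to $\Theta\times\mathcal F_k(\beta,L)$, and $D=-\delta(g_1-\varphi\star\rho)$. Apply Proposition 3 and (R4). $\square$

## 9. PROOFS OF SECTION 3

### 9.1. Proofs of Section 3.1

**Proof of Theorem 1.** The lower bound is Corollary 1 with $\varphi=0$, $k=1$ and $\beta=L=M/2$.

For the upper bound, put $N(F)=\int|F(t)|e^{-t^4}dt$. For $z\in\mathbb R^d$, define the even function $v_z(x)=\sum_{j=1}^dz_j\int_0^xg_j$. Since $\Delta(\alpha,\cdot)=0$,
$$\Delta(a,\cdot)=2\,v_{\alpha-a}\star\rho_o.$$

*Step 1: $N(v_z\star\rho_o)\gtrsim|z|$, uniformly on $\Theta\times\mathcal F(M)$.* Otherwise there are unit vectors $z_n$ and pairs $(\alpha_n,\Phi_n)$ along which this quantity tends to $0$. By Proposition 1 and the Arzelà-Ascoli theorem, we may assume that $z_n\to z$ and $\alpha_n\to\alpha$, and that $W_n\to W$ and $\rho_n\to\rho$ locally uniformly.

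The bounds (5) and $0\le W_n(x)\le Mx^2/2$ allow dominated convergence. So $\rho$ is a density satisfying (4) and (5), $W$ is even, and $v_z\star\rho_o=0$. Differentiating twice gives $v_z''\star\rho_o=0$.

By [S1], $v_z''$ is a nonzero element of $\mathbb L^2$. Hence the entire function $\rho_o^*$ vanishes on a real set of positive measure, and $\rho_o=0$. By (4), $V(\alpha,\cdot)$ is then even, so $g_0$ is odd. This contradicts [S1].

*Step 2: the stochastic error.* The difference $\hat\Delta_T(a,t)-\Delta(a,t)$ is the integral over $x$ of
$$(\hat U_T-U)(x)\rho(x+t)+(U(x)-V(a,x))(\hat\rho_T-\rho)(x+t)+(\hat U_T-U)(x)(\hat\rho_T-\rho)(x+t),$$
minus the same expression at $-t$. We have $|U(x)-V(a,x)|\lesssim1+x^2$. By (7) and the Cauchy-Schwarz inequality, the expected supremum over $a$ of the modulus of this integral is at most
$$\frac C{\sqrt T}\int\Big[\frac{\rho(x+t)}{\rho(x)^{1/2}}+(1+x^2)\rho(x+t)^{1/2}+\frac{\rho(x+t)^{1/2}}{\rho(x)^{1/4}}\Big]dx\lesssim\frac{e^{Ct^2}}{\sqrt T},$$
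where we used (5). Hence $\varepsilon_T=\sup_aN(\hat\Delta_T(a,\cdot)-\Delta(a,\cdot))$ satisfies $\mathbb E\varepsilon_T\lesssim T^{-1/2}$. Finally, by Step 1 and the definition of $\hat\alpha_T$,
$$|\hat\alpha_T-\alpha|\lesssim N(\Delta(\hat\alpha_T,\cdot))\le N(\hat\Delta_T(\alpha,\cdot))+\varepsilon_T\le2\varepsilon_T.\qquad\square$$

### 9.2. Proofs of Section 3.2

We use repeatedly that $\sin(\xi\,\cdot)\star\rho=\rho^*(\xi)\sin(\xi\,\cdot)$ when $\rho$ is even.

**Proof of Theorem 2.** Take $\alpha$ in the interior of $\Theta$ and $\Phi(x)=\beta x$. The invariant density is the even function $\rho\propto\exp(-V(\alpha,x)-\beta x^2/2)$.

(1) The functions $\varphi\star\rho$, with $\varphi$ odd, smooth and compactly supported, are dense among the odd elements of $\mathbb L^2(\rho)$. Indeed, let $f$ be odd and orthogonal to all of them. Then the odd continuous function $(f\rho)\star\rho$ vanishes, so $(f\rho)^*\rho^*=0$. The zeros of $\rho^*$ are isolated, hence $f=0$.

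Given $\varepsilon>0$, choose such a $\varphi$ with $\|g_1-\varphi\star\rho\|_{\mathbb L^2(\rho)}\le\varepsilon$. For large $T$, Corollary 1 applies with $\delta=1/(\varepsilon\sqrt T)$. Thus $\liminf\sqrt TR_T\ge1/(C\varepsilon)$, and $\varepsilon$ is arbitrary.

(2) By Bochner's theorem, $g_1'(x)=\int\cos(\xi x)\mu(d\xi)$ for a finite symmetric measure $\mu\ge0$. All moments of $\mu$ are finite because $g_1'$ is smooth. Put $\nu(d\xi)=\xi^{-2}\mathbf 1_{|\xi|>1}\mu(d\xi)$. By the Lévy-Khintchine formula,
$$\frac{\rho(x)}{\rho(0)}=\exp\Big(-\frac{\kappa+\beta}2x^2-\alpha\int\frac{1-\cos\xi x}{\xi^2}\mu(d\xi)\Big)$$
is the characteristic function of a sum $S+P$ of independent variables. Here $P$ is compound Poisson with Lévy measure $\alpha\nu$, and $S$ has a nondegenerate Gaussian component. So $\rho^*$ is a positive multiple of the density of $S+P$.

The density of $S$ is positive and continuous, and the law of $P$ dominates a positive multiple of $\delta_0+\nu$. Hence $\rho^*>0$ and
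$$\rho^*(\xi)\gtrsim\mathbf 1_{|\xi|\le1}+\nu([\xi-1,\xi+1]).$$
In particular, $\int_I\nu(d\xi)/\rho^*(\xi)\lesssim1$ for every interval $I$ of length one. For $\omega\ge1$ set
$$\varphi(x)=\int_{|\xi|\le\omega}\frac{\sin\xi x}{\xi\,\rho^*(\xi)}\mu(d\xi).$$
Then
$$\|\varphi\|_{(k)}\lesssim1+\omega^{k+1}\int_{|\xi|\le\omega}\frac{\nu(d\xi)}{\rho^*(\xi)}\lesssim\omega^{k+2},\qquad\|g_1-\varphi\star\rho\|_\infty\le\mu(|\xi|>\omega).$$
Take $\omega=T^\eta$ with $\eta>0$. For large $T$ we have $\mu(|\xi|>\omega)\le T^{-1/2}$. Corollary 1 gives $R_T\gtrsim T^{-(k+2)\eta}$, and $\eta$ is arbitrary. $\square$

**Proof of Theorem 3.** (1) We choose a density that is less regular in the complex plane than all the $g_j$. Let the $g_j'$ be bounded and holomorphic on $|\operatorname{Im}z|<2r$. Put $\gamma=r/3$ and, for $\beta\ge1$,
$$h(x)=\frac{\gamma^2}{\gamma^2+x^2},\qquad\rho(x)\propto\exp(-\beta x^2/2+h(x)).$$
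In this part of the proof, the constants do not depend on $\beta$.

We have $h=\nu^*$ with $\nu(\xi)=\frac\gamma2e^{-\gamma|\xi|}$. So $e^h$ is the Fourier transform of the symmetric measure $\mu=\sum_{n\ge0}\nu^{\star n}/n!$, which has mass $e$. Therefore
$$\rho^*(\xi)=\frac{\int e^{-(\xi-u)^2/(2\beta)}\mu(du)}{\int e^{-u^2/(2\beta)}\mu(du)}\ge e^{-3/2}\mu([\xi-1,\xi+1]).$$
For $u\ge0$, we have $\nu^{\star(n+1)}(u)\ge(\gamma/2)^{n+1}u^ne^{-\gamma u}/n!$. Hence, for every $n\ge0$, there is $c_n>0$ with
$$\rho^*(\xi)\ge c_n(1+|\xi|)^ne^{-\gamma|\xi|}.\tag{12}$$
It follows that the odd function $\psi(x)=\int\xi\sin(\xi x)\,\nu(\xi)\rho^*(\xi)^{-1}d\xi$ is smooth, and that each of its derivatives is bounded independently of $\beta$. It satisfies $\psi\star\rho=-h'$.

Next, put $f_j(x)=\operatorname{Re}g_j'(x+ir)$, which is bounded and even. Poisson's formula for the strip gives $g_j'=f_j\star s_r$, where $s_r$ is the density with $s_r^*(\xi)=1/\cosh r\xi$. Let $Q=s_r^*/\rho^*$. We have $|(\rho^*)'|\le\int|x|\rho\lesssim1$, so (12) yields $|Q|+|Q'|\lesssim e^{-r|\xi|/3}$.

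Thus $\xi^nQ$ is bounded in the Sobolev space $H^1$ for each $n$. Consequently $Q=q^*$ for a smooth, real, even function $q$ whose derivatives are bounded in $\mathbb L^1$, each independently of $\beta$. Put $\varphi_j(x)=\int_0^xf_j\star q$. This function is odd and smooth, and $\|\varphi_j\|_{(k)}\lesssim1$. Moreover $\varphi_j\star\rho=g_j$, because both sides are odd with derivative $f_j\star s_r$.

Finally, set
$$\Phi_\alpha(x)=\beta x+\psi(x)-\varphi_0(x)-\sum_{j=1}^d\alpha_j\varphi_j(x).$$
There is $L_k\ge1$ such that $\Phi_\alpha\in\mathcal F_k(\beta,L_k)$ for all $\alpha\in\Theta$ and $\beta\ge L_k$. We have
$$b(\alpha,x)+\Phi_\alpha\star\rho(x)=\beta x-h'(x)=-(\log\rho)'(x).$$
So $\rho$ solves (4) for every $\alpha$, and $\rho$ determines the law of the path.

(2) Suppose that $\alpha\ne\tilde\alpha$. The two pairs have the same invariant density $\rho$. By (4),
$$g_1'=\psi_1\star\rho,\qquad U''=g_0'+\psi_2\star\rho,$$
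with the bounded functions $\psi_1=(\tilde\Phi'-\Phi')/(\alpha-\tilde\alpha)$ and $\psi_2=\alpha\psi_1+\Phi'$. The derivative $\rho^{(n)}$ is $\rho$ times a polynomial in $U',\dots,U^{(n)}$. So, by induction, $\rho$ is smooth, its derivatives are integrable, and $U^{(n+2)}=g_0^{(n+1)}+\psi_2\star\rho^{(n)}$ is bounded for all $n\ge0$.

For $s>0$, put $A_N=\sum_{n=0}^N\|\rho^{(n)}\|_{\mathbb L^1}s^n/n!$, with $A_{-1}=A_{-2}=0$. Faà di Bruno's formula gives
$$\sum_{n=0}^N\frac{|\rho^{(n)}(x)|}{n!}s^n\le\rho(x)\exp\Big(\sum_{n=1}^N\frac{|U^{(n)}(x)|}{n!}s^n\Big).$$
With Cauchy's estimates for $g_0'$, we obtain for small $s$
$$A_N\le\exp\big(Cs^2(1+A_{N-2})\big)\int e^{s|U'|}\rho,$$
where $C$ does not depend on $N$ or $s$. The integral tends to $1$ as $s\to0$. For $s$ small enough, induction gives $A_N\le2$ for all $N$. Hence $\|g_1^{(n+1)}\|_\infty\le2\|\psi_1\|_\infty\,n!\,s^{-n}$ for all $n$. This means that $g_1\in\mathcal A$, a contradiction. $\square$

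### 9.3. Proofs of Section 3.3

**Proof of Theorem 4.**

*Step 1: lower bounds.* Take $\alpha=\alpha_+$, and let $\rho_c$ be as in Lemma 2. For $\Omega\ge1$ define
$$\varphi_\Omega(x)=\int_0^\Omega\frac{\sin\xi x}{\sinh(\pi\xi/2)\,\rho_0^*(\xi)}d\xi.$$
Since $\alpha\ne k+2$, the first bound of Lemma 2 gives
$$\|\varphi_\Omega\|_{(k)}\lesssim\int_0^\Omega(1+\xi)^{k+1-\alpha}d\xi\lesssim\Omega^{(k+2-\alpha)_+}.\tag{13}$$
By (R5), $\|\tanh-\varphi_\Omega\star\rho_0\|_\infty\lesssim e^{-\pi\Omega/2}$. The second bound of Lemma 2 gives
$$\|\varphi_\Omega\star(\rho_c-\rho_0)\|_\infty\lesssim|c|\int_0^\infty\frac{\min(1,\xi)}{\sinh(\pi\xi/2)}d\xi\lesssim|c|.$$
With $\Omega=\log T$, we obtain $\|\tanh-\varphi_\Omega\star\rho_c\|_\infty\lesssim T^{-1/2}+|c|$. So Corollary 1 applies with
$$\delta=\eta\min\Big\{(\log T)^{-(k+2-\alpha)_+},\ \frac1{|c|\sqrt T}\Big\},$$
for a small $\eta>0$ independent of $T$ and $c$. This proves both lower bounds.

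If $\alpha>k+2$, the integral in (13) converges for $\Omega=\infty$. Then $\varphi_\infty$ is $C^k$ and $\varphi_\infty\star\rho_0=\tanh$. For $c=0$ and small $\delta$, the pairs $(\alpha,\beta x)$ and $(\alpha-\delta,\beta x+\delta\varphi_\infty)$ are admissible and give the same law.

*Step 2: the estimator $\bar\alpha_T$.* Let $H_T(a)=T^{-1}\int_0^Tb(a,X_t)dt$. By Proposition 1, $\mathbb EH_T(a)=(a-\alpha)\int\tanh(x)\rho(x)dx$. By (6), the quantity $\varepsilon_T=\sup_a|H_T(a)-\mathbb EH_T(a)|$ has expectation $\lesssim T^{-1/2}$. The definition of $\bar\alpha_T$ gives
$$|\bar\alpha_T-\alpha|\,\Big|\int\tanh(x)\rho(x)dx\Big|\le2\varepsilon_T.$$
By Lemma 3 and the boundedness of $\Theta$, the risk of $\bar\alpha_T$ is $\lesssim\min\{1,1/(|c|\sqrt T)\}$. This completes part (2). Since $c$ is known, we may use whichever estimator has the smaller bound, so part (1) will follow from (10).

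*Step 3: reduction for (10).* Let $\alpha_+<k+2$ and $L\le L_0$, with $L_0$ from Lemma 1. Convolve $\varphi$ with the $\mathcal N(0,1/n)$ density. The resulting functions satisfy the assumptions of Lemma 1 and converge uniformly to $\varphi$. By Proposition 3 and Pinsker's inequality, the path laws converge in total variation for each fixed $T$. As $\check\alpha_T$ is bounded, it suffices to prove (10) under the assumptions of Lemma 1.

Since $k+2\ge3$, the functional $\ell_\omega$ vanishes on polynomials of degree two. By (11),
$$|\check\alpha_T-\alpha|\le\frac{|\ell_\omega(G)|+|\ell_\omega(\hat U_T-U)|}{|\ell_\omega(\log\cosh)|}.\tag{14}$$

*Step 4: the three terms of (14).* The Gaussian factor in (9) justifies the integrations by parts and the contour shifts below.

First, $\ell_\omega(\log\cosh)=-\int\tanh(x)f_\omega^{(k+1)}(x)dx$. Move the contour to $\operatorname{Im}z=\pi$. On that line $|\tanh z|\le1$, and the derivatives of $\chi^*$ at $\omega(z-i\pi/2)$ are $O(e^{-\pi\omega/2})$. The only pole crossed is $i\pi/2$, where $\tanh$ has residue $1$. Moreover
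$$f_\omega^{(k+1)}(i\pi/2)=(i\omega)^{k+1}\int s^{k+1}\chi(s)ds+O(\omega^k).$$
Therefore $|\ell_\omega(\log\cosh)|\gtrsim\omega^{k+1}$ for large $\omega$.

Second, $|\ell_\omega(G)|=|\int G^{(k+2)}f_\omega|$. Move the contour to $\operatorname{Im}z=\pi/2-1/\omega$. The function $u\mapsto\chi^*(u-i)$ belongs to the Schwartz class. Hence Lemma 1 gives
$$|\ell_\omega(G)|\lesssim\omega^\alpha\int|\chi^*(\omega x-i)|dx\lesssim\omega^{\alpha-1}.$$

Third, on the real line $|f_\omega^{(k+2)}(x)|\lesssim\omega^{k+2}e^{\pi\omega}(1+|x|)^{k+2}e^{-\tau x^2}$. Since $U''\le\tau$, we have $\rho(x)^{-1/2}\lesssim e^{C|x|+\tau x^2/4}$. So (7) gives
$$\mathbb E|\ell_\omega(\hat U_T-U)|\lesssim\omega^{k+2}e^{\pi\omega}T^{-1/2}=\omega^{k+2}T^{-1/4}.$$

Inserting these bounds in (14) yields $\mathbb E|\check\alpha_T-\alpha|\lesssim\omega^{\alpha-k-2}+\omega T^{-1/4}$. This proves (10). $\square$

## 10. PROOFS OF SECTION 5

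**Proof of Lemma 1.** Let $L=\|\varphi\|_{(k)}\le\beta$. The constants below do not depend on $L$.

*Step 1: extension of $\rho$.* The function $w$ is entire with at most quadratic growth on horizontal strips. So $G$ is entire, and $G''=\varphi'\star\rho$ is bounded on each such strip. As $G$ is real on $\mathbb R$,
$$\operatorname{Re}(G(x+iy)-G(x))=-\int_0^y(y-s)\operatorname{Re}G''(x+is)ds.$$
Hence the function
$$J(y)=\sup_{x\in\mathbb R,\ |s|\le y}|\operatorname{Re}(G(x+is)-G(x))|$$
is finite and continuous, with $J(0)=0$.

By (11), $\rho$ extends holomorphically to $|\operatorname{Im}z|<\pi/2$. For $z=x+iy$ in this strip, put
$$\epsilon=\pi/2-|y|,\qquad\Lambda(x,\epsilon)=1+(|x|+\epsilon)^{-1}.$$
Since $|\cosh z|^2=\sinh^2x+\sin^2\epsilon$, we have $|\tanh z|\le\cosh x/|\cosh z|\lesssim\Lambda(x,\epsilon)$. Then (11) gives
$$|\rho(x+iy)|\lesssim e^{J(|y|)}\rho(x)\Lambda(x,\epsilon)^\alpha.\tag{15}$$
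By (15) and (5), the integral $\int\varphi^{(k)}(u)\rho(z-u)du$ is holomorphic in the strip. It equals $G^{(k+1)}$ on $\mathbb R$, hence throughout the strip. Therefore
$$|G^{(k+1)}(x+iy)|\le L\int|\rho(u+iy)|du,\qquad|G^{(k+2)}(x+iy)|\le L\int|\rho'(u+iy)|du.\tag{16}$$

*Step 2: $J$ stays bounded.* Put
$$I_n=\int_0^{\pi/2}\!\!\int\epsilon^n\Lambda(x,\epsilon)^\alpha\rho(x)\,dx\,d\epsilon.$$
The density $\rho$ is bounded. Polar coordinates in $(x,\epsilon)$ show that $I_n$ is bounded when $\alpha$ stays in a compact subset of $(0,n+2)$. In particular $I_k\lesssim1$. This is where the condition $\alpha_+<k+2$ is used.

For $0\le y<\pi/2$, Taylor's formula reads
$$G(x+iy)=\sum_{j=0}^k\frac{(iy)^j}{j!}G^{(j)}(x)+\frac{i^{k+1}}{k!}\int_0^y(y-s)^kG^{(k+1)}(x+is)ds.$$
The term $j=1$ is purely imaginary, and $|G^{(j)}(x)|\le L$ for $2\le j\le k$. Using (15), (16) and $y-s\le\pi/2-s$, we get
$$J(y)\le C_1L\big(1+e^{J(y)}\big),\qquad0\le y<\pi/2.$$
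Choose $L_0\le\beta$ with $C_1L_0(1+e)<1$. If $L\le L_0$, then $J$ cannot take the value $1$ on $[0,\pi/2)$. By continuity $J<1$ there, so the factor $e^J$ in (15) is bounded.

*Step 3: conclusion.* By (16), it remains to show that $\int|\rho'(x+iy)|dx\lesssim\epsilon^{-\alpha}$.

If $\alpha\ge3/2$, then (15) gives $\int|\rho(x+iy)|dx\lesssim\epsilon^{1-\alpha}$. Cauchy's formula on circles of radius $\epsilon/2$, integrated over $x$, gives the claim.

If $\alpha<3/2$, then $I_{k-1}\lesssim1$. Taylor's formula for $G'$, with the remainder again expressed through $G^{(k+1)}$, gives $|G'(x+iy)-G'(x)|\lesssim1+I_{k-1}\lesssim1$. By (11) and Proposition 1, $|U'(x+iy)|\lesssim(1+|x|)\Lambda(x,\epsilon)$. Since $\rho'=-U'\rho$ and $\alpha\ge\alpha_->0$,
$$\int|\rho'(x+iy)|dx\lesssim\int(1+|x|)\rho(x)\Lambda(x,\epsilon)^{\alpha+1}dx\lesssim\epsilon^{-\alpha}.\qquad\square$$

**Proof of Lemma 2.** By (11), $\rho_c(x)\propto e^{-\lambda x^2/2+\theta x}\cosh^{-\alpha}x$, with $\theta=0$ when $c=0$. Proposition 3 gives $\mathcal W_2(\rho_0,\rho_c)\le|c|/\kappa$. Hence
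$$|\theta|\lesssim|c|,\qquad|\rho_c^*(\xi)-\rho_0^*(\xi)|\lesssim|c\xi|.\tag{17}$$

Let $p$ be the Fourier transform of $\cosh^{-\alpha}$. By (R5) and Stirling's formula, $p(\xi)\asymp(1+|\xi|)^{\alpha-1}e^{-\pi|\xi|/2}$. In particular $e^{-C|u|}\lesssim p(\xi-u)/p(\xi)\lesssim e^{C|u|}$. We have
$$\rho_c^*(\xi)=\frac{N_\theta(\xi)}{N_\theta(0)},\qquad N_\theta(\xi)=\int p(\xi-u)\,e^{-(u-i\theta)^2/(2\lambda)}du.$$
The ratio bounds give $N_0\asymp p$, which is the first assertion. Next,
$$|e^{-(u-i\theta)^2/(2\lambda)}-e^{-u^2/(2\lambda)}|\lesssim|\theta|(1+|u|)e^{-u^2/(2\lambda)},$$
so $|N_\theta-N_0|\lesssim|c|\,p$. Up to a positive factor independent of $\theta$, $N_\theta(0)$ equals $\int e^{-\lambda x^2/2}\cosh(\theta x)\cosh^{-\alpha}x\,dx$. Thus $N_\theta(0)\ge N_0(0)$, and it follows that $|\rho_c^*-\rho_0^*|\lesssim|c|\rho_0^*$. For $|\xi|\le1$, use (17) instead. $\square$

**Proof of Lemma 3.** By reflection we may assume $c>0$. We use the classical two-point rearrangement. For $x,y\ge0$, put $H(x,y)=W(x+y)-W(x-y)$, which is nonnegative. For a density $f$, the free energy of (R1) is the sum of $\int f\log f$, of terms depending only on $f_e$, and of
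$$-2c\int_0^\infty xf_o(x)dx-\int_0^\infty\!\!\int_0^\infty H(x,y)f_o(x)f_o(y)\,dx\,dy.$$
The density $\tilde\rho(x)=\rho_e(x)+\operatorname{sgn}(x)|\rho_o(x)|$ is obtained by exchanging the values $\rho(x)$ and $\rho(-x)$ for some $x$. It has the same entropy and the same even part as $\rho$. Hence
$$\mathcal E(\tilde\rho)\le\mathcal E(\rho)-2c\int_0^\infty x\big(|\rho_o(x)|-\rho_o(x)\big)dx.$$
Since $\rho$ minimizes $\mathcal E$, we conclude that $\rho_o\ge0$ on $(0,\infty)$. By (4), for $x\ge0$,
$$U(-x)-U(x)=2cx+2\int_0^\infty H(x,y)\rho_o(y)dy\ge2cx.$$
Therefore, using (5) and $c\le1$,
$$\int\tanh(x)\rho(x)dx\ge\int_1^2\tanh(x)\,(1-e^{-2cx})\,\rho(x)dx\gtrsim c.\qquad\square$$
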